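# INTEGER MAX-FLOWS WITH PARAMETRIC CAPACITIES

Claude

*Autonomous unpublished manuscript*

We ask whether the max-flow problem with $n$ parametric capacities has an explicit solution that is integer at integer parameter points and whose number of regions depends on $n$ alone. For finite integer data and any bounded parameter range, we show that the feasible integer points are covered by $n^{O(n)}$ lattice boxes, on each of which an integer max-flow is a sum of at most $n$ functions of one variable. The order of the exponent is best possible.

By contrast, for fixed $n$, an integer solution made of affine pieces needs $\Theta(m^n)$ pieces in the worst case on a network with $m$ arcs. We also obtain a weaker covering bound, again depending only on $n$, for each region of a bounded totally unimodular parametric program.

## 1. Introduction

Let $G=\{N,\mathcal A\}$ be a directed graph, possibly with parallel arcs, with source $s$ and sink $t$. Let $\mathcal A'$ consist of $\mathcal A$ and a return arc $(t,s)$, and put $m=|\mathcal A'|$. Every arc $a\in\mathcal A$ has a lower capacity $l(a)$. The arcs $A^1,\dots,A^n$, where $n\ge2$, have parametric upper capacities, and every other arc of $\mathcal A$ has a fixed upper capacity $c(a)\ge l(a)$. We consider the problem

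$$P(\lambda):\ \max f(t,s),$$

subject to conservation of flow at every node and

$$l(A^k)\le f(A^k)\le\lambda_k\quad(k=1,\dots,n),\qquad l(a)\le f(a)\le c(a)\quad\text{on the other arcs of }\mathcal A.$$

Its optimal value is $V(\lambda)$, and $\mathcal F$ is the set of $\lambda$ for which it is feasible. We assume that all fixed capacities are integers of absolute value at most $U$, where $U\ge2$ may be taken as large as desired. We put

$$\mathcal F_U=\{\lambda\in\mathcal F\cap\mathbb Z^n\mid \lambda_k\le U\ \ \forall k\}.$$

For $\delta\in\{0,1\}^n$, consider the $s$-$t$ cuts that contain exactly those $A^k$ with $\delta_k=1$. Let $M(\delta)$ be their least value, the parameters being counted as zero. Somers and Adler [11] observed that $V(\lambda)=\min_\delta\{M(\delta)+\delta\cdot\lambda\}$ on $\mathcal F$. Thus $\mathcal F$ is covered by at most $2^n$ regions

$$\Gamma(\delta)=\{\lambda\in\mathcal F\mid V(\lambda)=M(\delta)+\delta\cdot\lambda\},$$

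however large the network is. They obtain a max-flow at any point by averaging flows stored at the extreme points of its region. They point out that such averages need not be integer. The general method of parametric programming does give integer flows, but has no comparable bound on its number of regions. *Can one have both integrality and a number of regions depending only on $n$?*

This is impossible if the flow must be affine on each region (Theorem 3). With one parameter, however, there is a simple integer solution: store a list of unit augmenting paths, and use as many as the parameter allows. We show that $n$ such lists suffice on each of boundedly many regions. The difficulty is that the lists must not interfere with each other. This is an integer multicommodity requirement, which cut conditions alone do not guarantee.

A *box* is a set

$$B=\Big\{x+\sum_{j=1}^r\tau_jg_j\ \Big|\ \tau_j\in\{0,1,\dots,L_j\}\Big\},$$

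where $x\in\mathbb Z^n$, $0\le r\le n$, and the *generators* $g_j\in\mathbb Z^n$ are linearly independent. It is *unimodular* if the generators extend to a basis of $\mathbb Z^n$. A family of flows indexed by $B$ is *separable* if it has the form

$$f\Big(x+\sum_j\tau_jg_j\Big)=f_0+\varphi_1(\tau_1)+\dots+\varphi_r(\tau_r).\tag{1}$$

Section 2 treats the case in which the parameters prescribe the flows on $n$ arcs exactly. In Section 3 we deduce that $n^{O(n)}$ unimodular boxes with separable integer max-flows cover $\mathcal F_U$, and we prove the lower bounds. Section 4 extends the approach to totally unimodular programs and compares it with earlier work. We use the integrality, flow decomposition and circulation theorems as found in [5].

A *circulation* satisfies conservation and the capacities, whereas an *augmentation* need only satisfy conservation. A vector lies *between* two others if it does so in every coordinate. For $u,y\in\mathbb R^n$ we write $u\sqsubseteq y$ if $a\cdot u$ lies between $0$ and $a\cdot y$ for every $a\in\{0,\pm1\}^n$. If a polyhedron $Q$ is defined by inequalities with $0,\pm1$ coefficients, then clearly

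$$x\in Q,\quad x+y\in Q,\quad u\sqsubseteq y\quad\Longrightarrow\quad x+u\in Q.\tag{2}$$

## 2. The prescribed flows case

Let $H$ be a network with $m_H$ arcs, finite integer lower and upper capacities, and $n$ distinguished arcs. Let $\pi(f)\in\mathbb R^n$ be the restriction of $f$ to these arcs, and put

$$Q=\{\pi(f)\mid f\text{ is a circulation in }H\}.$$

We assume $Q\ne\emptyset$. Every integer point of $Q$ is the image of an integer circulation.

A box *admits lists* if there are an integer circulation $f_0$ with $\pi(f_0)=x$ and, for each $j$, a list of integer augmentations $d_{j,1},\dots,d_{j,L_j}$ with $\pi(d_{j,i})=g_j$, such that $f_0$ plus any subcollection of all the $d_{j,i}$ is a circulation. Taking the first $\tau_j$ members of list $j$ gives a family of the form (1). A *run* of a list is a maximal block of consecutive equal members.

**Theorem 1.** *The set $Q\cap\mathbb Z^n$ is the union of $n^{O(n)}$ unimodular boxes with generators in $\{0,\pm1\}^n$, each of which admits lists. Every list has at most $m_H+n$ runs. The boxes, and the lists stored by runs, can be computed in time $2^{O(n^2\log n)}$ times a polynomial in the input length.*

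Before the proof we need some notation and six lemmas.

Subdivide each distinguished arc into three. Leave its capacities on the outer parts, and let the middle part $(b_k,a_k)$, which has no capacities, be the new distinguished arc. The $2n$ nodes $a_k,b_k$ form the set $T$ of *terminals*. The other $m_H+n$ arcs form a network $H^0$, in which each terminal meets a single arc. For $S\subseteq T$ put

$$y[S]=\sum_{a_k\in S}y_k-\sum_{b_k\in S}y_k .$$

These are exactly the linear forms with $0,\pm1$ coefficients. By the circulation theorem,

$$Q=\{y\mid y[S]\le\beta(S)\ \ \forall S\subseteq T\},\qquad \beta(S)=\min_{X\cap T=S}\{c(X,\bar X)-l(\bar X,X)\},$$

the cuts being taken in $H^0$. In particular (2) applies. The function $\beta$ is submodular, since it arises by partial minimization of a submodular function.

Let $h$ be an augmentation with $\pi(h)=y$, and choose signs $\varepsilon_k=\pm1$ with $\varepsilon_ky_k\ge0$. The $k$th *outlet* is $a_k$ if $\varepsilon_k=1$ and $b_k$ otherwise. The other end of the arc is the $k$th *inlet*. On $H^0$, decompose $h$ into at most $m_H+n$ weighted cycles and paths from outlets to inlets, each using every arc in the direction given by the sign of $h$. The weights are integer if $h$ is.

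Let $w(k,k')$ be the total weight of the paths of *type* $(k,k')$, that is, from outlet $k$ to inlet $k'$. The $k$th row and $k$th column of $w$ both sum to $|y_k|$. We call any nonnegative matrix with these sums a *plan* for $y$. A plan can be viewed in two ways:

- as a circulation in the complete digraph with loops on $\{1,\dots,n\}$;
- as a shipment from outlets to inlets.

Directed cycles of a plan refer to the first view, and forests to the second.

**Lemma 1.** *There is a collection $\mathcal G$ of $2^{O(n^2)}$ tuples $(g_1,\dots,g_r)$ of linearly independent integer vectors, with entries at most $(n-1)!$ in absolute value, such that:*

(i) *no form $y[S]$ takes both a positive and a negative value on one tuple;*

(ii) *every $u\in\mathbb R^n$ equals $\sum_i\mu_ig_i$ for some tuple in $\mathcal G$, with all $\mu_i>0$.*

**Proof.** The hyperplanes $y[S]=0$ cut $\mathbb R^n$ into $2^{O(n^2)}$ pointed closed cones. By Cramer's rule, each extreme ray of such a cone contains a nonzero integer vector with entries at most $(n-1)!$ in absolute value. Fix one such vector in each nonzero face.

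Take a cone containing $u$, and subtract from $u$ the largest multiple of its fixed vector $g$ that leaves the remainder in the cone. Some form that is nonzero on $g$ vanishes on the remainder. Pass to the face on which this form vanishes, and repeat. There are at most $n$ steps, and the vectors used are independent. Discard those with coefficient zero. The resulting tuple is determined by the first cone, the sequence of forms and the discarded positions. □

The next two lemmas place every point near one of a few base points, with room to move much farther in the same direction. A *flag* of a polytope is a maximal chain of nonempty faces.

**Lemma 2.** *Let a polytope in $\mathbb R^n$ have at most $\Phi$ flags, and let $R$ be a positive integer. The polytope contains a set of at most $\Phi\,((n+1)R+1)^{n+1}$ points such that, for every $z$ in the polytope, some $x^*$ in the set has $x^*+R(z-x^*)$ in the polytope.*

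**Proof.** Fix a point in the relative interior of each face. By barycentric subdivision, $z$ is a convex combination $\sum_i\alpha_ic_i$ of the at most $n+1$ points of some flag. Put $K=(n+1)R$ and

$$x^*=\sum_i\lfloor K\alpha_i\rfloor c_i\Big/\sum_i\lfloor K\alpha_i\rfloor .$$

Then $z=(1-\theta)x^*+\theta z'$ for some $z'$ in the polytope, where $\theta=1-\sum_i\lfloor K\alpha_i\rfloor/K<1/R$. Hence $x^*+R(z-x^*)=x^*+R\theta(z'-x^*)$ is in the polytope. Each flag gives at most $(K+1)^{n+1}$ points $x^*$. □

From here to the end of the section, $R=4n^4$.

**Lemma 3.** *There is a set $\mathcal X$ of $n^{O(n)}$ integer points of $Q$ such that every integer $z\in Q$ satisfies $x+R(z-x)\in Q$ for some $x\in\mathcal X$.*

**Proof.** We first count the flags of $Q$. By submodularity, the sets $S$ whose inequalities are tight throughout a given face form a family closed under union and intersection. It contains $\emptyset$ and $T$. Every member is a union of differences of consecutive sets in any maximal chain of the family, so such a chain determines the face.

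As we descend a flag the families grow, so their chains may be chosen nested. Extend the last chain to a maximal chain of subsets of $T$. The flag is then determined by an ordering of $T$ and, for each initial segment, the step at which it joins the chain, if it ever does. There are therefore at most $(2n)!\,(n+2)^{2n}$ flags.

Let $\mathcal X$ consist of the integer points of $Q$ within distance $n^2$, in the maximum norm, of a point supplied by Lemma 2. Then $|\mathcal X|=n^{O(n)}$.

Given $z$, take $x^*$ as in Lemma 2. Choose real circulations $f$ and $f+Rh$ with images $x^*$ and $x^*+R(z-x^*)$. The plan $w$ of $h$ is a nonnegative combination of at most $n^2$ directed cycles. Round their coefficients down. This gives an integer plan $w'\le w$, whose row sums are smaller than those of $w$ by at most $n^2$.

Scale the paths of each type down to total weight $w'(k,k')$, and join them through the distinguished arcs. We obtain an augmentation $h'$ between $0$ and $h$, with $\pi(h')$ integer and within $n^2$ of $z-x^*$.

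Put $x=z-\pi(h')$. The functions $f+h-h'$ and $f+h+(R-1)h'$ lie between $f$ and $f+Rh$, so they are circulations. Their images are $x$ and $x+R(z-x)$. Finally, $x$ is integer and within $n^2$ of $x^*$. □

Now fix $x\in\mathcal X$ and an integer circulation $f_0$ with $\pi(f_0)=x$. The displacement $z-x$ can have arbitrarily many orders of magnitude. We enlarge it so that only a few remain.

**Lemma 4.** *There is a set $\mathcal P(x)$ of $O(n^3\log n)$ powers of two with the following property. For every integer $u$ with $x+Ru\in Q$ there is an integer $y$ such that:*

(i) *$u\sqsubseteq y$ and $x+2n^3y\in Q$;*

(ii) *every nonzero $|y[S]|$, rounded up to a power of two, belongs to $\mathcal P(x)$.*

**Proof.** For distinct terminals $i,i'$, let $\kappa_{ii'}$ be the max-flow value from $i$ to $i'$ in the residual network of $f_0$ in $H^0$. For $\emptyset\ne S\ne T$, the slack $\beta(S)-x[S]$ is the max-flow value from $S$ to $T\setminus S$ in that network. Path decomposition therefore gives

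$$\kappa\le\beta(S)-x[S]\le n^2\kappa,\qquad\text{where }\kappa=\max\{\kappa_{ii'}\mid i\in S,\ i'\notin S\}.\tag{3}$$

Put $\Lambda=2R\,n!$. Let $\mathcal P(x)$ consist of the powers of two in the intervals $[\kappa_{ii'}/\Lambda,\ 2\Lambda\kappa_{ii'}]$ with $\kappa_{ii'}>0$. There are $O(n^2\log\Lambda)=O(n^3\log n)$ of them.

Write $u=\sum_i\mu_ig_i$ as in Lemma 1. Let $\nu_i$ be the largest number with $x+R\nu_ig_i\in Q$. By (2), $\nu_i\ge\mu_i>0$. Define

$$y=u+\sum_i(\lfloor\nu_i\rfloor-\lfloor\mu_i\rfloor)g_i=\sum_i\gamma_ig_i .$$

Then $y$ is integer, $u\sqsubseteq y$, and $\lfloor\nu_i\rfloor\le\gamma_i\le2\nu_i$. Since $2n^3\gamma_i\le R\nu_i/n$, the point $x+2n^3y$ is a convex combination of $x$ and the points $x+R\nu_ig_i$. This proves (i).

Suppose that $y[S]\ne0$. Among the indices with $g_i[S]\ne0$, take one with $\nu_i$ largest. There is no cancellation in $\sum_j\gamma_jg_j[S]$, and $|g_j[S]|\le n!$ for all $j$. Hence

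$$\nu_i/2\le\max\{1,\lfloor\nu_i\rfloor\}\le|y[S]|\le2n\cdot n!\,\nu_i .$$

By the definition of $\nu_i$, there is an $S'$ with $1\le g_i[S']\le n!$ and $R\nu_i\,g_i[S']=\beta(S')-x[S']$. Applying (3) to $S'$ gives $\kappa/(R\,n!)\le\nu_i\le\kappa$, where $\kappa>0$ is one of the numbers $\kappa_{ii'}$. Thus $\kappa/\Lambda\le|y[S]|\le\Lambda\kappa$, which proves (ii). □

A *pattern* at $x$ is a pair $(\varepsilon,p)$, where $\varepsilon\in\{\pm1\}^n$ and $p$ is an $n\times n$ matrix whose support is a forest and whose nonzero entries are integers in $\mathcal P(x)$. A forest on $T$ has fewer than $2n$ edges, so the number of patterns is at most

$$2^n\,(1+n^2|\mathcal P(x)|)^{2n}=n^{O(n)}.\tag{4}$$

The pattern is *realized* if there is an integer augmentation $h$, with signs $\varepsilon$, such that $f_0+h$ is a circulation and $h$ has an integer path decomposition with plan $w\ge np$. The pattern *holds* an integer vector $u$ if $\varepsilon_ku_k\ge0$ for all $k$ and $u$ has an integer plan bounded above by $p$.

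**Lemma 5.** *If $y$ is as in Lemma 4, then some realized pattern holds every integer $u\sqsubseteq y$.*

**Proof.** Take an integer circulation $f_0+h$ with image $x+2n^3y$. Let $\varepsilon$ be its choice of signs and $w$ its plan. The matrix $w/(2n^3)$ belongs to the transportation polytope of plans for $y$, whose dimension is less than $n^2$. It is therefore a convex combination of at most $n^2$ vertices. A vertex $v$ of largest weight satisfies

$$w\ge 2n\,v .$$

The vertex $v$ is integer and its support is a forest on $T$. For an edge $e$ of this forest, let $S_e$ be the component containing the outlet of $e$ after $e$ is removed. Then $v(e)=y[S_e]$. Round the positive entries of $v$ up to powers of two, obtaining $p$. By Lemma 4(ii), $(\varepsilon,p)$ is a pattern. It is realized, since $p\le2v$.

Let $u\sqsubseteq y$ be integer. Then $\varepsilon_ku_k\ge0$ for all $k$. For every component $S$ of the forest we have $y[S]=0$, and hence $u[S]=0$. The numbers $u[S_e]$ therefore form a shipment on the forest with the supplies of $u$. They are integers between $0$ and $y[S_e]\le p(e)$. □

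**Lemma 6.** *For a realized pattern, the points $x+u$ with $u$ held by the pattern are covered by at most $n^n$ boxes with the properties stated in Theorem 1.*

**Proof.** Regard the support $\sigma$ of $p$ as a digraph on $\{1,\dots,n\}$. In every subset of $\sigma$ that contains a directed cycle, fix one such cycle.

Start with $\sigma$ and an integer plan for $u$ bounded by $p$. At step $j$, let $C_j$ be the fixed cycle of the remaining arc set. Subtract from the plan the largest possible multiple $\mu_j\ge0$ of $C_j$. Then delete an arc $e_j$ of $C_j$ on which the plan is now zero. When no cycle remains, the plan is zero.

Let $g_j$ have entry $\varepsilon_k$ at each node $k$ of $C_j$, and zero elsewhere. Put $L_j=\min_{e\in C_j}p(e)$. Then

$$u=\sum_{j=1}^r\mu_jg_j,\qquad \mu_j\in\{0,\dots,L_j\}.$$

*The box is unimodular.* A matrix supported on a forest is determined by its row and column sums, and is integer if they are. Suppose that $\sum_j\alpha_jg_j$ is integer. Then the matrix $\sum_j\alpha_jC_j$ is integer. Since $e_j$ lies on $C_j$ and on no later cycle, its entries at $e_1,e_2,\dots$ show in turn that $\alpha_1,\alpha_2,\dots$ are integers. The same argument shows that $\sum_j\alpha_jg_j=0$ forces $\alpha=0$. Thus the $g_j$ are independent and extend to a basis of $\mathbb Z^n$.

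In particular $r\le n$. The box is determined by $e_1,\dots,e_r$, and each $e_j$ has at most $n$ possibilities. Hence at most $n^n$ boxes occur.

*The box admits lists.* Let $h$ realize the pattern. Split its paths into unit paths and arrange those of each type in a sequence, with copies of the same path consecutive. For every $e\in\sigma$,

$$\sum_{j:\,e\in C_j}L_j\le np(e)\le w(e).$$

We can therefore assign disjoint blocks to the pairs $(j,e)$ with $e\in C_j$, the block of $(j,e)$ consisting of $L_j$ consecutive unit paths of type $e$.

To form $d_{j,i}$, take the $i$th path from each block $(j,e)$ and join these paths through the distinguished arcs. The result is a closed walk with image $g_j$. On $H^0$, the sum of any subcollection of these walks lies between $0$ and $h$. Adding it to $f_0$ therefore gives a circulation.

List $j$ changes only when one of its blocks passes to a new path. Its blocks have different types, and there are at most $m_H+n$ distinct paths. So it has at most $m_H+n$ runs. □

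**Proof of Theorem 1.** Let $z\in Q$ be integer. Lemma 3 gives $x\in\mathcal X$ with $x+Ru\in Q$, where $u=z-x$. By Lemmas 4 and 5, a realized pattern at $x$ holds $u$. Keep one realization of each such pattern and apply Lemma 6. By (4), the number of boxes is at most $|\mathcal X|\cdot n^{O(n)}\cdot n^n=n^{O(n)}$. Each box lies in $Q$ because it admits lists.

It remains to justify the running time. The function $\beta$ takes $4^n$ min-cut computations. The faces, their chosen points and $\mathcal X$ are then found by linear programming in $n$ variables. The collection $\mathcal G$ depends only on $n$, and is found by following the proof of Lemma 1.

The vector $y$ of Lemma 4 equals $\sum_i\lfloor\nu_i\rfloor g_i$ plus an integer vector with entries at most $n!$ in absolute value. Here $\nu_i$ depends only on $x$ and $g_i$. So for each $x$ there are only $2^{O(n^2\log n)}$ candidates for $y$. Test each candidate for $x+2n^3y\in Q$ and for Lemma 4(ii), and apply Lemma 5 to those that pass. This takes one feasible flow, one path decomposition and one Carathéodory decomposition per candidate. The construction of Lemma 6 is carried out on runs, without expanding the unit paths. □

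## 3. The parametric capacities case

We now return to $P(\lambda)$.

**Theorem 2.** *The set $\mathcal F_U$ is the union of $n^{O(n)}$ unimodular boxes with generators in $\{0,\pm1\}^n$, each contained in a single region $\Gamma(\delta)$. For each box there are an integer flow $f_0$ and lists of integer augmentations $d_{j,1},\dots,d_{j,L_j}$, each list having at most $4m$ runs, such that for all sets $I_j\subseteq\{1,\dots,L_j\}$*

$$f_0+\sum_{j=1}^r\sum_{i\in I_j}d_{j,i}\quad\text{is a max-flow for}\quad P\Big(x+\sum_{j=1}^r|I_j|\,g_j\Big).$$

*In particular, every box carries a separable family of integer max-flows. The boxes and lists can be computed in time $2^{O(n^2\log n)}(m\log U)^{O(1)}$.*

**Proof.** Fix $\delta$ with $M(\delta)<\infty$ and a cut $(X,\bar X)$ attaining $M(\delta)$. One min-cut computation finds such a cut. Form a network $H$ as follows. Give the return arc the bounds $[-mU,mU]$, and replace each $A^k=(i,j)$ by a new node $v_k$ and three arcs:

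- an arc $(i,v_k)$ with bounds $[l(A^k),U]$, representing $A^k$;
- a distinguished arc $(v_k,j)$ with bounds $[l(A^k),U]$;
- a slack arc $(j,v_k)$ with bounds $[0,2U]$.

Circulations in $H$ correspond to pairs $(\lambda,f)$ in which every $\lambda_k\le U$ and $f$ is feasible for $P(\lambda)$. The $k$th distinguished arc carries $\lambda_k$.

Next fix the nonparametric arcs of $(X,\bar X)$ at their upper capacities. Fix the arcs of $\mathcal A$ in $(\bar X,X)$, or their representatives, at their lower capacities. Fix the slack arcs with $\delta_k=1$ at zero. These conditions say exactly that $f$ has value $M(\delta)+\delta\cdot\lambda$. Equivalently, $f$ is a max-flow and $\lambda\in\Gamma(\delta)$.

Thus $Q=\{\lambda\in\Gamma(\delta)\mid\lambda_k\le U\ \forall k\}$, and every circulation over $\lambda$ restricts to a max-flow for $P(\lambda)$. Apply Theorem 1, with $m_H=m+2n$, to each of the at most $2^n$ nonempty sets $Q$. The number of runs is at most $m+3n\le4m$. □

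**Corollary.** *Each of the following supplies an integer max-flow for every $\lambda\in\mathcal F_U$.*

(a) *A family of $n^{O(n)}m^n$ affine maps of $\lambda$ with integer coefficients, each used on a box.*

(b) *A set of $n^{O(n)}\log U$ integer vectors, the max-flow being a sum of at most $1+n\lceil\log_2(2U+1)\rceil$ of them.*

(c) *A table of $n^{O(n)}m^2$ integers, from which the flow on any given arc is obtained in $n^{O(n)}+O(n\log m)$ arithmetic operations.*

**Proof.** (a) By unimodularity, the coordinates $\tau_j$ extend to affine functions of $\lambda$ with integer coefficients. Cutting a box at the ends of its runs gives at most $(4m)^n$ smaller boxes, on each of which (1) is affine.

(b) We have $L_j\le2U$, since the box lies in $[-U,U]^n$. Divide list $j$ into $\lceil\log_2(L_j+1)\rceil$ groups, of sizes $1,2,4,\dots$ and a final remainder. Every integer from $0$ to $L_j$ is the total size of some of the groups. Store $f_0$ and the sum of each group. Theorem 2 allows arbitrary sets $I_j$, so the groups may be combined freely.

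(c) For each run, store its first index, its common member and the sum of the preceding members of its list. Given $\lambda$, find the first box containing it and compute the $\tau_j$. Then locate each $\tau_j$ among the runs by binary search. □

**Example.** Let two parametric arcs join $s$ to a node $v$, and let $2q$ unit arcs join $v$ to $t$. All lower capacities are zero. Then $\Gamma(1,1)$ is the triangle $\lambda\ge0$, $\lambda_1+\lambda_2\le2q$. At any of its points, two of the three numbers $\lambda_1$, $\lambda_2$, $2q-\lambda_1-\lambda_2$ are at most $q$. So three boxes with $L_1=L_2=q$ cover its integer points.

(i) At $x=(0,0)$ take the generators $(1,0)$ and $(0,1)$. The first list fills $q$ of the unit arcs through $A^1$, and the second fills the others through $A^2$.

(ii) At $x=(2q,0)$ take the generators $(-1,0)$ and $(-1,1)$. The first list empties $q$ unit arcs one at a time. The second transfers one unit at a time from $A^1$ to $A^2$.

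(iii) At $x=(0,2q)$ proceed symmetrically.

We next show that the exponent in Theorem 2 has the right order. For fixed $n$, the factors $m^n$ and $\log U$ in the Corollary are also necessary in the worst case.

**Theorem 3.** *The following networks exist, with all lower capacities zero.*

(a) *For each $n$, a network with $O(n^2)$ arcs and $U=n$, in which every cover of $\mathcal F_U$ by boxes carrying separable max-flows has at least $n!/2^n$ boxes. This holds even if the flows need not be integer and the boxes need not be unimodular.*

(b) *For each $n$ and $U$, a network with $m=n(U+1)+1$, in which at least $((m-1)/2n)^n$ affine maps are needed to supply an integer max-flow for every $\lambda\in\mathcal F_U$. In this network, any set of vectors whose linear span contains an integer max-flow for every $\lambda\in\mathcal F_U$ has at least $n\log_2(U+1)$ members.*

**Proof.** (a) Let $A^k=(s,v_k)$. For every pair $\{k,k'\}$ add a new node, with unit arcs into it from $v_k$ and $v_{k'}$ and a unit arc from it to $t$. Let $Y$ be the convex set of vectors $(f(A^1),\dots,f(A^n))$ attained by flows when the parameters are infinite.

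Let $\lambda$ be a permutation of $(0,1,\dots,n-1)$. To maximize $\sum_k(\lambda_k+1)y_k$ over $Y$, each pair must receive its whole unit from the member with the larger $\lambda_k$. The unique maximizer is therefore $y=\lambda$. So all $n!$ permutations are extreme points of $Y$.

The function $\psi(\lambda)=\sum_k\lambda_k-V(\lambda)$ is nonnegative on $\mathcal F$ and vanishes exactly on $Y$. On a box with separable max-flows, $\psi$ is a sum of functions of the single coordinates $\tau_j$. If it has zeros in the box, they are its minimizers, and so they form a product set $Z_1\times\dots\times Z_r$ in these coordinates. At an extreme point of $Y$, each $\tau_j$ must be the least or the greatest element of $Z_j$. Hence the box contains at most $2^n$ of the permutations.

(b) Let $A^k=(s,v_k)$, and join each $v_k$ to $t$ by $U$ unit arcs. Integer max-flows at the $(U+1)^n$ points of $\mathcal F_U$ restrict to distinct $0,1$ vectors on the unit arcs. An affine space of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ such vectors. Thus one affine map serves at most $2^n$ points, and a linear span serving all of them has $2^d\ge(U+1)^n$. □

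**Remarks.** (1) If $V$ is bounded on $\mathcal F$, the restriction $\lambda_k\le U$ loses nothing. Let $U_0$ bound the fixed capacities in absolute value, so that $|V|\le mU_0$. In a max-flow, cancel directed cycles of parametric arcs that are above their lower capacities. Every remaining arc of this kind leaves a node set that no such arc enters, and hence carries at most $2mU_0$. We may therefore take $U=2mU_0$ and replace each $\lambda_k$ by $\min\{\lambda_k,U\}$.

(2) In Theorem 3(a), $Y=\Gamma(1,\dots,1)$. Thus the method of [11] itself stores at least $n!$ flows on this network, although the value function has at most $2^n$ pieces. Integrality does not increase the order of the exponent.

(3) The boxes may overlap, and they are only claimed to cover integer points. The flows need not be basic solutions. We have not determined the best constant in the exponent.

## 4. Comparisons and consequences for general parametric programs

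The forests of Section 2 are special to networks. A bound depending only on $n$ nevertheless holds for all totally unimodular systems. It is larger, and the boxes need not be unimodular. On the other hand, they can be chosen from the polytope $Q$ alone.

For a polytope $\{f\mid Df=b,\ l\le f\le c\}$, we define admitting lists as in Section 2. Points of the polytope take the place of circulations, and solutions of $Dd=0$ take the place of augmentations.

**Theorem 4.** *Let $D$ be totally unimodular, let $b,l,c$ be finite integer vectors, and let $Q$ be the projection of $\{f\mid Df=b,\ l\le f\le c\}$ onto $n$ of the coordinates. Then $Q\cap\mathbb Z^n$ is the union of $2^{O(n^2\log n)}$ boxes that admit lists. The boxes can be chosen to depend only on $Q$.*

**Proof.** We may assume $Q\neq\emptyset$. Let $f^*$ solve $Df^*=b$. By Farkas' lemma, the system is feasible iff

$$v\cdot f^*\le\sum_i\max\{v_il_i,\ v_ic_i\}$$

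for all $v$ in the row space of $D$. It suffices to test the vectors of minimal support, since every $v$ is a sum of these without cancellation. By total unimodularity they are multiples of $0,\pm1$ vectors [10]. Applying this with $n$ coordinates fixed shows that $Q$ is defined by inequalities with $0,\pm1$ coefficients. Hence (2) holds, and $Q$ has at most $3^{n^2}$ flags.

Apply Lemma 2 with $R=n$. Given an integer $z\in Q$ and its point $x^*$, write $z-x^*=\sum_i\mu_ig_i$ as in Lemma 1, and put

$$x=z-\sum_i\lfloor\mu_i\rfloor g_i .$$

This point is integer and within distance $n!$ of $x^*$. By (2), applied to $x^*$ and $n(z-x^*)$, both $x$ and every $x+n\lfloor\mu_i\rfloor g_i$ lie in $Q$.

Let $L_i$ be the largest integer with $x+nL_ig_i\in Q$. Then $L_i\ge\lfloor\mu_i\rfloor$, so the box with these data contains $z$. By convexity, $x+\sum_iL_ig_i\in Q$. The box is determined by $x$ and the tuple of generators, for which there are $2^{O(n^2\log n)}$ possibilities.

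Choose integer solutions $f_0$ and $f_0+h$ over $x$ and $x+\sum_iL_ig_i$. The system

$$Dd=0,\qquad d\text{ between }0\text{ and }h,$$

is of the kind just considered. Its projection contains $0$ and $\pi(h)$. If $L_j\ge1$, then $g_j\sqsubseteq\pi(h)$ by Lemma 1(i), so (2) shows that the projection contains $g_j$. By total unimodularity, there is an integer solution $d$ with $\pi(d)=g_j$.

Put $d$ into list $j$, replace $h$ by $h-d$ and $L_j$ by $L_j-1$, and repeat. Every subcollection of the vectors obtained has its sum between $0$ and the original $h$, as required. □

To apply Theorem 4, consider a linear program with a totally unimodular matrix, integer constraint data and bounded variables, in which $n$ right-hand sides are independent parameters with bounded integer limits. Adjoining the parameters and the slacks as variables preserves total unimodularity. For each affine piece of the value function, the optimal pairs $(f,\lambda)$ form a face of the resulting polytope. So $2^{O(n^2\log n)}$ boxes per piece give separable integer optimal solutions, whatever the size of the program. For min-cost flows with $n$ parametric capacities, Theorem 1 gives $n^{O(n)}$ boxes per piece in the same way. We do not know whether $n^{O(n)}$ suffices for all totally unimodular matrices.

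We finally compare these results with earlier work.

The general multiparametric method, as in [6] and as discussed in [11], stores one affine solution for each basis region. It is known that the number of bases is not controlled by the number of pieces of the value function; see [9] for a recent statement. Basic solutions of $P(\lambda)$ are integer at integer points, so Theorem 3(b) forces $\Omega(m^n)$ bases for fixed $n$, however they are chosen. In the table of Corollary (c) the exponent of $m$ is independent of $n$. The gain lies in the size and form of the explicit solution, since a single instance $P(\lambda)$ can of course be solved in polynomial time.

Hagerup, Katajainen, Nishimura and Ragde [8] describe the feasible external flows of a network by its terminal cut values, and replace the network by one whose size depends only on the number of terminals. We use the same description of $Q$. The replacement preserves the feasible external flows, but does not supply explicit integer flows in the original network. Parametric integer programming in fixed dimension [4] bounds the number of variables, which in our problem is $m$.

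The closest geometric result we know is that of Goemans and Rothvoss [7, Lemma 7 of the arXiv version]. They cover the integer points of a polytope in $\mathbb R^n$, given by $k$ inequalities with integer data of absolute value at most $\Delta$, by $k^nn^{O(n)}(\log\Delta)^n$ integral parallelepipeds contained in it. Lemma 4 shares their idea of grouping slacks by order of magnitude. For the polytopes arising here, Theorem 1 removes the dependence on the size of the data, replaces the parallelepipeds by unimodular boxes, and lifts each box to integer flows. We know of no earlier result giving such a lifting with a number of regions that depends on $n$ alone.

Three further tools are classical. The use of chains of tight sets in Lemma 3 goes back to Edmonds [3]. Rounding the coefficients of a decomposition without cancellation is the method of Cook, Gerards, Schrijver and Tardos [2]. The repeated splitting in Theorem 4 follows the integer decomposition argument of Baum and Trotter [1].

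## References

[1] S. Baum and L.E. Trotter, Jr., Integer rounding and polyhedral decomposition for totally unimodular systems, in: Optimization and Operations Research, Lecture Notes in Economics and Mathematical Systems 157 (Springer, Berlin, 1978) 15–23.

[2] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, Sensitivity theorems in integer linear programming, Math. Programming 34 (1986) 251–264.

[3] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications (Gordon and Breach, New York, 1970) 69–87.

[4] F. Eisenbrand and G. Shmonin, Parametric integer programming in fixed dimension, Math. Oper. Res. 33 (2008) 839–850.

[5] L.R. Ford, Jr., and D.R. Fulkerson, Flows in Networks (Princeton University Press, Princeton, NJ, 1962).

[6] T. Gal and J. Nedoma, Multiparametric linear programming, Management Sci. 18 (1972) 406–422.

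[7] M.X. Goemans and T. Rothvoss, Polynomiality for bin packing with a constant number of item types, J. ACM 67 (2020); arXiv:1307.5108.

[8] T. Hagerup, J. Katajainen, N. Nishimura and P. Ragde, Characterizing multiterminal flow networks and computing flows in networks of small treewidth, J. Comput. System Sci. 57 (1998) 366–375.

[9] L. Nemesch, S. Ruzika, C. Thielen and A. Wittmann, Approximation algorithms for right-hand-side parametric linear programming problems, arXiv:2611.09378 (2026).

[10] A. Schrijver, Theory of Linear and Integer Programming (Wiley, Chichester, 1986).

[11] J. Somers and I. Adler, The max-flow problem with parametric capacities, Discrete Appl. Math. 1 (1979) 287–300.
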